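# Sharp limits on the averageability of the largest eigenvalues of scale-free networks with 2 < γ < 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest Laplacian and adjacency eigenvalues of random scale-free networks were predicted to become ensemble averageable when normalized by a function of the maximum degree. Here we determine how much such a normalization can achieve. We consider uniformly random connected simple networks whose $N$ degrees are drawn independently from a power law with exponent $2<\gamma<3$ and minimum at least three. We prove that, for every such normalization, the two relative variances are at least of order $N^{-3/(\gamma-1)}$ and $N^{-3\min\{(\gamma-2)^2,1/2\}/(\gamma-1)}$, respectively. We find the exact constants and show that the standard normalizations attain them. These limits are set by rare networks whose two largest degrees nearly tie. We also find the leading correction to the adjacency eigenvalue of a typical network. In this range of $\gamma$, the tree-like correction of Kim and Motter is the leading one precisely when $\gamma>2+1/\sqrt2$. It gives way to triangles below this value, and to four-cycles below $\gamma=5/2$.

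---

The largest eigenvalues of a network control many of the processes that run on it. The largest Laplacian eigenvalue $\lambda_N$ restricts the couplings at which oscillators can synchronize [1], and the largest adjacency eigenvalue $\Lambda_N$ gives the mean-field epidemic threshold [2]. In scale-free (SF) networks both follow the maximum degree $k_N$, which varies widely from sample to sample. Kim and Motter [3] called a quantity *ensemble averageable* if its variance vanishes as the number $N$ of nodes grows. They argued that both eigenvalues have this property after division by a function of $k_N$, and supported the claim for $\lambda_N$ with simulations. Perturbation theory led them to

$$\lambda_N\simeq k_N+1,\qquad \Lambda_N^2\simeq k_N+k_N^{(1)}-1,\tag{1}$$

where $k_N^{(1)}$ is the mean degree of the neighbors of the largest hub. The second formula assumes a locally tree-like network.

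The question left open is how much of the fluctuation can be removed in this way. The relation $\Lambda_N\approx\sqrt{k_N}$ goes back to early studies of SF spectra [4]. For independent links and expected degrees at most of order $\sqrt N$, Chung, Lu, and Vu [5] obtained the leading order of $\Lambda_N$, which changes form at $\gamma=5/2$ (see also Ref. [6]). Buc-d'Alché and Knowles [7] recently related the extreme eigenvalues of inhomogeneous random graphs to square roots of degrees. Finer expansions, whose first two terms agree with Eq. (1), have been proved for sparse Erdős–Rényi graphs [8,9], where the hubs are far apart. For $2<\gamma<3$, however, the hubs in the ensemble of Ref. [3] have degrees far above $\sqrt N$, are linked to one another, and share many neighbors. To our knowledge, neither the variances nor the correction to $\Lambda_N^2\approx k_N$ has been determined in this regime.

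In this Letter, we determine both for $2<\gamma<3$. We prove lower bounds on the relative variances that hold for every normalization by a function of $k_N$ and are attained, constants included. The variances come from a vanishing fraction of the ensemble, in which the levels of the two largest hubs repel each other. A similar two-node calculation was used in Ref. [10] for low-degree nodes and the smallest nonzero Laplacian eigenvalue. Our probabilistic input is the estimate of link probabilities due to Gao, van der Hofstad, Southwell, and Stegehuis [11], as extended by Gao and Ohapkin [12].

Throughout, $2<\gamma<3$ and $k_0\ge3$ are fixed. We draw $N$ independent degrees from $P_d(k)=c_dk^{-\gamma}$, $k\ge k_0$, and condition on the sequence being graphic. The network is then chosen uniformly among the connected simple graphs with these degrees, which we order as $k_1\le\dots\le k_N$. Its adjacency matrix is $A$, its diagonal matrix of degrees is $D$, and its Laplacian is $L=D-A$. Brackets denote ensemble averages, $\sim$ means that a ratio tends to one, and $\asymp$ means equality up to bounded factors. With $\bar k=\sum_kkP_d(k)$, set

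$$s=\gamma-2,\quad \alpha=\gamma-1,\quad \kappa=\Big(\frac{c_dN}{\alpha}\Big)^{1/\alpha},\quad M=\bar kN,\quad \delta(k)=\frac{\pi c_d}{\bar k\sin\pi s}\Big(\frac kM\Big)^s .$$

Here $\kappa$ is the scale of $k_N$, and $\epsilon\equiv\delta(\kappa)\asymp\kappa^{-s^2}$.

Two levels at distance $x$ with coupling $g$ are each displaced by

$$\varphi(x,g)=\sqrt{x^2/4+g^2}-x/2 .$$

With $\zeta=\frac12+\sum_{x\ge1}\varphi(x,1)^2\approx1.42$, define

$$\sigma_L^2=\alpha\,\zeta\,\Gamma(2+3/\alpha)\,\kappa^{-3},\qquad
\sigma_A^2=\frac{\alpha^2}{3}\int_0^\infty \xi^{-2\gamma-2}e^{-\xi^{-\alpha}}\Big(\sqrt{\xi/\kappa}+s\epsilon\,\xi^\alpha\Big)^3d\xi .\tag{2}$$

Our main result concerns the reduced eigenvalues $\hat\lambda_N=\lambda_N/(k_N+1)$ and $\hat\Lambda_N=\Lambda_N/\sqrt{k_N}$.

**Theorem 1.** *Let $2<\gamma<3$ and $k_0\ge3$, and let $(Y,\sigma)$ be $(\hat\lambda_N,\sigma_L)$ or $(\hat\Lambda_N,\sigma_A)$. As $N\to\infty$,*

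$$\inf_f\frac{\operatorname{Var}[f(k_N)Y]}{\langle f(k_N)Y\rangle^2}\sim\operatorname{Var}Y\sim\langle(Y-1)^2\rangle\sim\sigma^2 .$$

*The infimum is over all positive functions $f$, which may depend on $N$.*

The two terms in the integrand of Eq. (2) exchange dominance at $\gamma=2+1/\sqrt2$, so that

$$\sigma_A^2\sim\frac\alpha3\times\begin{cases}\Gamma(3/\alpha-1)\,(s\epsilon)^3,&2<\gamma<2+1/\sqrt2,\\[2pt] \Gamma\big(2+\tfrac{3}{2\alpha}\big)\,\kappa^{-3/2},&2+1/\sqrt2<\gamma<3.\end{cases}$$

Our second result describes typical networks. We write $o_P(1)$ for a quantity that tends to zero in probability.

**Theorem 2.** *Let $2<\gamma<3$ and $k_0\ge3$. Put $\delta=\delta(k_N)$ and $r_j=k_j/k_N$. Then $k_N^{(1)}-1=(1+o_P(1))\,\delta M/k_N$, and*

$$\Lambda_N^2-k_N=(1+o_P(1))\Big[\frac{\delta M}{k_N}+\frac{\delta^2M}{\sqrt{k_N}}+\delta^2k_NZ\Big],\qquad Z=\sum_{j<N}\frac{r_j^2(1-r_j^s)^2}{(1-r_j)^3}.\tag{3}$$

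*The sum $Z$ is defined with probability tending to one, and both $Z$ and $1/Z$ are bounded in probability.*

The first term in Eq. (3) is the tree-like one, the second counts triangles through the largest hub, and the third counts four-cycles through it and another hub. Their respective orders are

$$t_1=\kappa^{s-s^2},\qquad t_2=\kappa^{1/2+s-2s^2},\qquad t_3=\kappa^{1-2s^2}.\tag{4}$$

The first dominates for $\gamma>2+1/\sqrt2$, the second for $5/2<\gamma<2+1/\sqrt2$, and the third for $\gamma<5/2$. Thus $(\Lambda_N^2-k_N)/(k_N^{(1)}-1)$ tends to one in probability exactly when $\gamma>2+1/\sqrt2$, and it diverges when $\gamma<2+1/\sqrt2$.

We begin the proofs with the statistics of the degrees. From now on the nodes are labeled in decreasing order of degree, $d_1\ge d_2\ge\cdots$. We write

$$\Delta=d_1=k_N,\quad \xi_j=d_j/\kappa,\quad\xi=\xi_1,\quad r_j=d_j/\Delta,\quad x=d_1-d_2,\quad \delta=\delta(\Delta)=\epsilon\xi^s,\quad\ell=\ln N.$$

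The letters $c,C$ denote positive constants. Both $U\prec U'$ and $U=\tilde O(U')$ mean that $|U|\le\ell^CU'$ for large $N$, with the operator norm used for matrices. An event is *negligible* if its probability decays faster than every power of $N$. Since $0\le Y\le N$, such events do not affect Theorem 1.

Let $n(k)$ count the nodes of degree at least $k$, and let $\bar n(k)=N\sum_{k'\ge k}P_d(k')$. Then $\bar n(k)\asymp(\kappa/k)^\alpha$, with asymptotic equality for large $k$. Call a sequence *balanced* if $\Delta<N$ and

$$|n(k)-\bar n(k)|\le\bar n(k)/\ell+\ell^4\qquad(1\le k\le N).\tag{5}$$

For independent degrees, Bernstein's inequality shows that the failure of Eq. (5) is negligible. In a balanced sequence, $n(d_2+1)\le1$ forces $\kappa\prec d_2$, and $d_i\prec\kappa i^{-1/\alpha}$ for $i>2\ell^4$. Therefore

$$\kappa\prec d_2,\qquad\sum_{i=2}^{j}d_i\prec d_2+N(j/N)^{s/\alpha},\qquad\sum_{i\ge2}d_i^2\prec d_2^2 .\tag{6}$$

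Call a balanced sequence *good* if $\Delta\le N^{1-\eta}$, where $\eta\in(0,s/\alpha)$ is a small constant chosen below. Independent degrees are good with probability tending to one. For good sequences, Eqs. (5) and (6) give

$$\sum_id_i\sim M,\qquad J\equiv\sum_{i\le\Delta}d_i=o(N).$$

A good sequence with even sum is graphic. Indeed, the $j$th Erdős–Gallai inequality follows from $J\le N-j$ if $j\le\Delta$, and from $j\Delta\le j(j-1)$ otherwise. The probability of being graphic therefore tends to $1/2$, and conditioning on it at most triples any probability.

Since $NP_d(a)=(\alpha/\kappa)(a/\kappa)^{-\gamma}$, a union bound gives, for $j\le3$,

$$\Pr(d_1=a_1,\dots,d_j=a_j)\le C\kappa^{-j}e^{-c(\kappa/a_j)^\alpha}\prod_{i\le j}(a_i/\kappa)^{-\gamma}.\tag{7}$$

Consequently $\langle\xi^p\rangle$ is bounded for each real $p<\alpha$, $\langle\xi_2^p\rangle$ is bounded for each $p<2\alpha$, and $\kappa/x$ is bounded in probability. For $\xi$ in a compact subset of $(0,\infty)$ and $x=o(\kappa)$, the probabilities of given values of $\Delta$ and of $(\Delta,x)$ satisfy, uniformly,

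$$P(\Delta)\sim\frac\alpha\kappa\,\xi^{-\gamma}e^{-\xi^{-\alpha}},\qquad
P(\Delta,x)\sim\Big(1-\frac{\mathbf 1_{x=0}}2\Big)\frac{\alpha^2}{\kappa^2}\,\xi^{-2\gamma}e^{-\xi^{-\alpha}}.\tag{8}$$

To see this, choose the one or two leading nodes and require all other degrees to be smaller. Further ties contribute a fraction $O(1/\kappa)$. The sum of the other degrees has asymptotically uniform parity, so the conditioning has no effect on the limit. Finally, direct summation gives, for $\theta>0$,

$$\Big\langle\sum_j\xi_j^2\,\mathbf 1_{\xi_j<\theta}\Big\rangle\le C\theta^{1-s},\qquad\big\langle\#\{j:\xi_j\ge\theta\}\big\rangle\le C\theta^{-\alpha}.\tag{9}$$

Next we fix a good graphic sequence and study the links. Let $\mathbb P$ and $\mathbb E$ refer to a uniformly random simple graph $G$ with these degrees, not necessarily connected. We use two results of Gao and Ohapkin [12], both valid when $J=o(\sum_id_i)$.

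(i) Let $F$ be a set of $o(\sum_i d_i)$ links with $\mathbb P(F\subset G)>0$, and let $d'_v$ be $d_v$ minus the degree of $v$ in $F$. Uniformly for $vw\notin F$ (their Theorem 1 and Corollary 2),

$$\mathbb P(vw\in G\mid F\subset G)=(1+o(1))\frac{d'_vd'_w}{\sum_id_i-2|F|+d'_vd'_w}.$$

(ii) If all degrees are at least three, then $G$ is connected with probability tending to one [their Theorem 10(a)].

Statement (ii) is uniform over good sequences, since it applies to the worst one for each $N$. Upper bounds on probabilities and on means of nonnegative variables thus pass from $\mathbb P$ to the connected ensemble at the cost of a factor of two.

Put $p_{vw}=d_vd_w/(M+d_vd_w)$. Iterating (i) gives

$$\mathbb P(F\subset G)\le\prod_{vw\in F}2p_{vw},\qquad\mathbb P(F\subset G)\sim\prod_{vw\in F}p_{vw}.\tag{10}$$

The inequality holds for $|F|\le2\ell^2$. The asymptotic formula holds when $|F|$ is bounded and all endpoints have diverging degrees.

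Suppose that $U$ counts how many members of a family of disjoint link sets, each of size at most two, are present. Let $\mu$ be the sum of their upper bounds in Eq. (10). Then $\mathbb E[U(U-1)\cdots(U-j+1)]\le\mu^j$ for $j\le\ell^2$. Markov's inequality with $j=\lfloor\ell^2\rfloor$ shows that, outside a negligible event,

$$U\le\ell^2+e\mu .\tag{11}$$

All the means that we need follow from one sum. Let $m=M/\Delta$, so that $p_{1v}=d_v/(m+d_v)$ and $\delta\asymp m^{-s}$. Because $m\ge N^\eta$ and $\delta\Delta\asymp\kappa^{1-s^2}\xi^\alpha$, we have

$$\max\Big\{\delta,\ \frac{\Delta}{\delta M},\ \frac1{\delta\Delta}\Big\}\le N^{-c}.\tag{12}$$

For $a$ a power of two, the class $I_a=\{v:a\le d_v<2a\}$ has at most $CNa^{-\alpha}+\ell^4$ nodes, and on it $p_{1v}d_v\le Ca\min(1,a/m)$. Summing the geometric series gives, for $T\ge1$,

$$\sum_{v:\ d_v/m\notin(1/T,\,T)}p_{1v}d_v\le C\big(T^{-s}+T^{s-1}+o(1)\big)\,\delta M .\tag{13}$$

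In particular, $\sum_vp_{1v}d_v\le C\delta M$. Let $\omega_{ij}$ be the number of common neighbors of distinct nodes $i$ and $j$. Using $p_{iv}\le p_{1v}$ and $p_{vj}\le d_vd_j/M$, we obtain, for fixed $q$,

$$\sum_vp_{iv}p_{vj}\le C\delta d_j,\qquad\mathbb E\big[\omega_{ij}(\omega_{ij}-1)\cdots(\omega_{ij}-q+1)\big]\le(C\delta d_j)^q.\tag{14}$$

We now separate the hubs from the rest. For a large constant $b$, let $H=\{j:d_j\ge\Delta/\ell^b\}$. Its size $h$ satisfies $h\prec1$ for every balanced sequence. Decompose

$$A=\begin{pmatrix}A_H&X\\X^T&B\end{pmatrix},\qquad D=\begin{pmatrix}D_H&0\\0&D'\end{pmatrix},$$

and let $S_i=\sum_vA_{iv}d_v$.

**Lemma 1.** *For $b$ large enough, and uniformly over good graphic sequences, the following hold outside a negligible event:*

$$\|B\|\le\sqrt\Delta/\ell,\qquad\omega_{ij}\prec1+\delta d_j\ \text{ for all }i\ne j,\qquad\max_iS_i\prec\delta M.\tag{15}$$

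*Moreover, $\mathbb E\|XBX^T\|^2\prec(\delta^2M)^2$.*

*Proof.* Consider the block of $B$ between $I_a$ and $I_{a'}$, where $a,a'\le\Delta/\ell^b$, and put $p=\min(1,aa'/N)$. Its squared norm is at most the product of its largest row sum and its largest column sum. By Eq. (11), this product is

$$\prec(1+pNa^{-\alpha})(1+pNa'^{-\alpha})\le1+a+a'+N^{1-s},$$

where we used $p^2\le(aa'/N)^\alpha$. The hidden power of $\ell$ does not depend on $b$. There are $O(\ell^2)$ blocks, and $N^{1-s}\asymp\kappa^{1-s^2}\le N^{-c}\Delta$. The bound on $\|B\|$ follows for large $b$.

The bound on $\omega_{ij}$ follows from Eqs. (11) and (14). Applying Eq. (11) to the links from $i$ to each class gives $S_i\prec\Delta+\sum_vp_{1v}d_v\prec\delta M$.

The entry $(XBX^T)_{ij}$ counts walks $i,v,w,j$ with $v,w\notin H$. Expand its square and apply Eqs. (10), (13), and (14):

- Pairs of walks with disjoint inner nodes contribute at most $C(\delta^2M)^2$.
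- Pairs sharing exactly one inner node $v$ contain a link from $v$ to $H$ and two further disjoint two-link paths from $v$ to $H$. They contribute at most $C\sum_vp_{1v}(\delta d_v)^2\le C\delta^3M\Delta$.
- Pairs sharing both inner nodes contribute at most $C\delta^2M$.

By Eq. (12), the last two contributions are $o(\delta^4M^2)$. Summing over the $h^2$ entries completes the proof. ∎

When $\Delta$ is of order $\kappa$, we also need the constants. The triangle count below is the version for the largest hub of Theorem 2 (Range IV) in Ref. [11], and we follow the truncation method used there.

**Lemma 2.** *Fix $K>1$. Uniformly over good graphic sequences with $1/K\le\xi\le K$,*

$$S_1=(1+o_P(1))\,\delta M,\qquad(XBX^T)_{11}=(1+o_P(1))\,\delta^2M .$$

*For any given $j\ge2$ with $\xi_j\ge1/K$, we have $A_{1j}=1$ with probability tending to one, and*

$$\omega_{1j}=(1+o_P(1))\,\delta\Delta\,\frac{r_j(1-r_j^s)}{1-r_j},$$

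*where the fraction equals $s$ at $r_j=1$.*

*Proof.* The claim about $A_{1j}$ follows from Eq. (10) and $\kappa^2/M\to\infty$.

In each of the three counts, keep only intermediate nodes with $y=d_v/m\in(1/T,T)$. By Eq. (13) and $p_{vw}\le d_vd_w/M$, the mean of the discarded part is at most a fraction $C_K(T^{-s}+T^{s-1}+o(1))$ of the claimed value.

Since $m\asymp\kappa^s$, the retained nodes lie outside $H$ and have diverging degrees. By Eq. (5), their number grows as a power of $N$, with asymptotic density $c_dNm^{-\alpha}y^{-\gamma}dy$. For these nodes $p_{1v}=y/(1+y)$ and $p_{jv}=r_jy/(1+r_jy)$. Between two of them $p_{vw}\sim d_vd_w/M$, because $m^2=o(M)$. Equation (10) then gives the stated means, as $N\to\infty$ and then $T\to\infty$, through

$$\int_0^\infty\frac{y^{-s}\,dy}{1+y}=\frac{\pi}{\sin\pi s},\qquad\int_0^\infty\frac{r\,y^{-s}\,dy}{(1+y)(1+ry)}=\frac{\pi}{\sin\pi s}\,\frac{r(1-r^s)}{1-r}.$$

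In the second moments of the truncated counts, terms with disjoint intermediate nodes factorize up to $1+o(1)$, again by Eq. (10). The other terms are of lower order. For $(XBX^T)_{11}$ this was shown in the proof of Lemma 1. For $S_1$ and $\omega_{1j}$ it holds because they are sums of a diverging number of comparable terms. Chebyshev's inequality finishes the proof. ∎

With these estimates, both eigenvalue problems reduce to the hubs. Write $\operatorname{top}$ for the largest eigenvalue of a symmetric matrix. We use the Schur complement in the form

$$z=\operatorname{top}\begin{pmatrix}P&X\\X^T&B\end{pmatrix}>\operatorname{top}B\quad\Longrightarrow\quad z=\operatorname{top}\big[P+X(z-B)^{-1}X^T\big].\tag{16}$$

Let $\Omega$ be the matrix on $H$ with off-diagonal entries $\omega_{ij}$ and zero diagonal. Then $XX^T=D_H+\Omega+\tilde O(1)$.

For the Laplacian, the reduction holds for every network with a balanced sequence. The block $L'=D'-B$ obeys $0\le L'\le2D'\le2\Delta/\ell^b$, while $\lambda_N\ge L_{11}=\Delta$. Hence

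$$\lambda_N=\operatorname{top}\big[D_H-A_H+X(\lambda_N-L')^{-1}X^T\big].$$

Since $\|X\|^2\le h\Delta$, this gives $\lambda_N-\Delta\le3h$, so $D_H/\lambda_N=D_H/\Delta+\tilde O(1/\Delta)$. Furthermore,

$$0\le(\lambda_N-L')^{-1}-\lambda_N^{-1}\le4D'/\Delta^2,\qquad\operatorname{tr}(XD'X^T)\le\sum_{i\in H}S_i .$$

Substituting and multiplying by $\Delta/(\Delta+1)$, we obtain

$$\Delta\hat\lambda_N=\operatorname{top}(D_H+V+R),\qquad V=\frac{\Delta}{\Delta+1}\Big(\frac{\Omega}{\lambda_N}-A_H\Big),\qquad\|R\|\prec\frac{\max_iS_i}{\Delta^2}.\tag{17}$$

The entries of $V$ lie in $[-1,1]$.

For the adjacency matrix, we work on the event $\mathcal G$ that the sequence is good and Eq. (15) holds. There $\|\Omega\|\prec\delta\Delta$. From $\sqrt\Delta\le\Lambda_N\le h+\|X\|+\|B\|$ we get $\hat\Lambda_N\to1$ uniformly on $\mathcal G$. Apply Eq. (16) with $z=\Lambda_N$, multiply by $z$, and insert

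$$z(z-B)^{-1}=1+B/z+B(1-B/z)^{-1}B/z^2 .$$

The result is

$$\Delta\hat\Lambda_N^2=\operatorname{top}(D_H+V+R),\qquad V=\Lambda_NA_H+\Omega,\qquad R=\frac{XBX^T}{\Lambda_N}+Q+\tilde O(1),\tag{18}$$

where $Q$ lies between $(1\pm o(1))XB^2X^T/\Delta$ as a quadratic form.

The numbers $y_{iw}=(XB)_{iw}$ satisfy $0\le y_{iw}\le\omega_{iw}$ and $\sum_wy_{iw}\le S_i$. Equation (15) gives $y_{iw}^2\prec y_{iw}+\delta^2d_w^2$, so Eq. (6) yields $(XB^2X^T)_{ii}\prec\delta M+\delta^2d_2^2$. With Lemma 1,

$$\big(\mathbb E[\|R\|^2;\mathcal G]\big)^{1/2}\prec\frac{\delta M}{\Delta}+\frac{\delta^2M}{\sqrt\Delta}+\frac{\delta^2d_2^2}{\Delta}.\tag{19}$$

In both reductions $V$ has zero diagonal and $\|V\|\prec g$, where the effective coupling is

$$g=1\ \text{ for }L,\qquad g=\sqrt\Delta+s\delta\Delta\ \text{ for }A .$$

Let $g_0$ be the value of $g$ at $\Delta=\kappa$. In both cases,

$$g\le g_0(1+\xi)^\alpha,\qquad g_0/\kappa\le N^{-c},\qquad\sigma^2\asymp(g_0/\kappa)^3.$$

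It remains to pass from all hubs to the first two. Put $\Phi=\varphi(x,V_{12})$ if $h\ge2$, and $\Phi=0$ otherwise.

**Lemma 3.** *Let $V$ be symmetric with zero diagonal and $\|V\|\le\nu$, where $\nu>0$. With $x'=d_1-d_3$,*

$$0\le\operatorname{top}(D_H+V)-\Delta-\Phi\le2\min(\nu,\nu^2/x')\,\mathbf 1_{h\ge3}.$$

*Proof.* For $h\le2$ the difference is zero. For $h\ge3$, the lower bound follows by restricting to the first two coordinates. The difference is always at most $\nu$, which suffices if $x'<2\nu$. If $x'\ge2\nu$, apply Eq. (16) to eliminate the last $h-2$ coordinates. Their block has largest eigenvalue at most $d_3+\nu$, so they add at most $\nu^2/(x'-\nu)\le2\nu^2/x'$. ∎

*Proof of Theorem 1.* We first dispose of the balanced sequences with $\Delta>N^{1-\eta}$, using bounds valid for all of their realizations. Their degree sum is $\prec N$ by Eq. (6).

For $L$, Eq. (17), Lemma 3, and $\varphi(x,g)\le\min(|g|,g^2/x)$ give

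$$|\hat\lambda_N-1|\prec\frac N{\Delta^3}+\frac{\mathbf 1_{h\ge2}}{\Delta(1+x)} .$$

When $h\ge2$ we have $\xi_2^{-\gamma}\prec\xi^{-\gamma}$. By Eq. (7), the contribution to the mean square is therefore $\prec N^{-4+6\eta}+\kappa^{-3}(\kappa/N^{1-\eta})^{2\gamma+1}$. This is $o(\sigma_L^2)$ for $\eta<1/6$.

For $A$, let $B_1$ be the adjacency matrix with node 1 deleted. The row sums of $B_1^2$ are at most $\sum_{i=2}^{d_2+1}d_i$, so $\|B_1\|^2\prec N(d_2/N)^{s/\alpha}$. If $\|B_1\|\le\sqrt\Delta/2$, the expansion leading to Eq. (18), with $\{1\}$ in place of $H$, gives

$$\Lambda_N^2\le\Delta+\sum_id_i/\sqrt\Delta+2\|B_1\|^2 .$$

Otherwise, $\hat\Lambda_N-1\le\|B_1\|/\sqrt\Delta\le2\|B_1\|^2/\Delta$. In either case,

$$0\le\hat\Lambda_N-1\prec N^{2\eta}\big[N^{-1/2}+(d_2/N)^{s/\alpha}\big].$$

To average, use independent degrees and choose the node whose degree exceeds $N^{1-\eta}$. This costs a factor $CN^{-s+\alpha\eta}$. The largest of the other degrees has moment of order $2s/\alpha$ at most $C\kappa^{2s/\alpha}$. The contribution to the mean square is thus $\prec N^{6\eta-s-2s^2/\alpha^2}$. Now $\sigma_A^2\ge cN^{-3s^2/\alpha}$, and

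$$s+\frac{2s^2}{\alpha^2}-\frac{3s^2}{\alpha}=\frac{s(1-s)(1+2s)}{\alpha^2}>0 .$$

We fix $\eta$ so small that this contribution is $o(\sigma_A^2)$. Only the event $\mathcal G$ remains.

On $\mathcal G$, removing $R$ changes the largest eigenvalue by at most $\|R\|$. For $L$, Eqs. (15) and (17) give $\|R\|/\Delta\prec t_1\kappa^{-2}\xi^{s-3}$. Its mean square is $o(\kappa^{-3})$, because $t_1^2\le\kappa^{1/2}$. For $A$, the right side of Eq. (19) divided by $\Delta$ is at most

$$C\kappa^{-1}\big(t_1\xi^{s-2}+t_2\xi^{2s-3/2}+t_3\xi_2^{2s}\big).$$

The three random factors have bounded second moments by Eq. (7). Each $t_i^2$ is smaller by a power of $N$ than $\kappa^2\sigma_A^2\asymp\kappa^{1/2}+\kappa^{2-3s^2}$. Indeed, $t_2^2/\kappa^{2-3s^2}=\kappa^{-(1-s)^2}$ and $t_3^2/\kappa^{2-3s^2}=\kappa^{-s^2}$. Also $t_1^2\le\kappa^{1/2}$, with equality only at $s=1/2$, where $2-3s^2=5/4$. Hence $\langle\|R\|^2/\Delta^2;\mathcal G\rangle=o(\sigma^2)$ in both cases.

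Next apply Lemma 3 with $\nu=\ell^Cg$. If $h\ge3$, then $\xi_2^{-\gamma},\xi_3^{-\gamma}\prec\xi^{-\gamma}$. For given $x'$ there are $x'+1$ values of $d_2$, and

$$\sum_{0\le x'\le N}(x'+1)\min(\nu,\nu^2/x')^2\prec g^4 .$$

By Eq. (7), the error in Lemma 3, divided by $\Delta$, has mean square

$$\prec\sum_\Delta\kappa^{-3}\xi^{-3\gamma}e^{-c\xi^{-\alpha}}\frac{g^4}{\Delta^2}\le C\Big(\frac{g_0}\kappa\Big)^4 .$$

The sum converges because its terms decay at least as $\xi^{\alpha-5}$. Thus, on $\mathcal G$ and up to errors of mean square $o(\sigma^2)$,

$$\hat\lambda_N-1=\Phi/\Delta,\qquad\hat\Lambda_N-1=\big(\tfrac12+o(1)\big)\Phi/\Delta,\tag{20}$$

each with its own matrix $V$.

We now compute the mean square of $\Phi/\Delta$. We have $\mathbb E[V_{12}^4;\mathcal G]\le Cg^4$, which for $A$ follows from Eq. (14). Hence

$$\mathbb E[\Phi^2;\mathcal G]\le C\min(g^2,g^4/x^2)\,\mathbf 1_{h\ge2}.$$

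By Eq. (7), the range $x>\Delta/2$ contributes

$$\prec\sum_\Delta\kappa^{-1}\xi^{1-2\gamma}e^{-c\xi^{-\alpha}}g^4/\Delta^4\le C(g_0/\kappa)^4,$$

since the terms decay at least as $\xi^{2\alpha-5}$. For $x\le\Delta/2$, Eq. (7) gives $P(\Delta,x)\le C\kappa^{-2}\xi^{-2\gamma}e^{-c\xi^{-\alpha}}$, with no logarithmic factor. The sum of $\min(g^2,g^4/x^2)$ over all $x$ is at most $Cg^3$, and its part with $x>Kg$ is at most $Cg^3/K$. The function $\xi^{-2\gamma-2}(1+\xi)^{3\alpha}e^{-c\xi^{-\alpha}}$ is integrable. Therefore the events

$$\mathcal E_K=\mathcal G\cap\{1/K\le\xi\le K,\ x\le Kg\}$$

satisfy

$$\lim_{K\to\infty}\limsup_{N\to\infty}\ \sigma^{-2}\big\langle(Y-1)^2;\mathcal E_K^c\big\rangle=0 .\tag{21}$$

On $\mathcal E_K$ we have $r_2\to1$, so Lemma 2 gives $|V_{12}|/g\to1$ in probability, uniformly in the degrees. The fourth-moment bound upgrades this to convergence in mean square. As $\varphi$ is even and 1-Lipschitz in its second argument, the conditional mean of $\Phi^2$ on $\mathcal G$ is $\varphi(x,g)^2+o(g^2)$. Summing with Eq. (8) and then letting $K\to\infty$ yields

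$$\Big\langle\frac{\Phi^2}{\Delta^2};\mathcal G\Big\rangle\sim\frac{\alpha^2}{\kappa^3}\int_0^\infty\xi^{-2\gamma-2}e^{-\xi^{-\alpha}}\sum_{x\ge0}\Big(1-\frac{\mathbf 1_{x=0}}2\Big)\varphi(x,g)^2\,d\xi .$$

For $L$, the sum equals $\zeta$ and the remaining integral equals $\Gamma(2+3/\alpha)/\alpha$. For $A$, the coupling $g$ diverges, and the substitution $x=g^2/\varphi-\varphi$ shows that the sum is asymptotic to

$$\int_0^\infty\varphi(x,g)^2dx=\int_0^g(g^2+\varphi^2)\,d\varphi=\tfrac43g^3 .$$

With Eq. (20), this proves $\langle(Y-1)^2\rangle\sim\sigma^2$.

Finally, we show that knowledge of $\Delta$ cannot reduce this error. Let $m_1$ and $m_2$ be the conditional means of $Y-1$ and $(Y-1)^2$ given $\Delta$. By Eq. (8), $\sup_\Delta\Pr(\mathcal E_K\mid\Delta)\to0$ for fixed $K$. The Cauchy–Schwarz inequality gives

$$\langle m_1^2\rangle\le2\sup_\Delta\Pr(\mathcal E_K\mid\Delta)\,\langle m_2\rangle+2\big\langle(Y-1)^2;\mathcal E_K^c\big\rangle,$$

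so $\langle m_1^2\rangle=o(\sigma^2)$ by Eq. (21). Since $\langle m_2-m_1^2\rangle\le\operatorname{Var}Y\le\langle m_2\rangle$, it follows that $\operatorname{Var}Y\sim\sigma^2$.

Given $f$, rescale it so that $\langle fY\rangle=1$. Minimizing over $f(\Delta)$ separately for each $\Delta$ gives, for every $\theta>0$,

$$\operatorname{Var}(fY)=\langle(fY-1)^2\rangle\ge\Big\langle\frac{m_2-m_1^2}{1+2m_1+m_2}\Big\rangle\ge\frac{\langle m_2;\,m_2\le\theta\rangle-\langle m_1^2\rangle}{(1+\sqrt\theta)^2}.$$

On $\mathcal E_K$, $Y\to1$ uniformly. For large $N$, whenever $m_2>\theta$, at least half of $m_2$ therefore comes from $\mathcal E_K^c$. Equation (21) then gives $\langle m_2;m_2>\theta\rangle=o(\sigma^2)$. Letting $\theta\to0$ proves the lower bound uniformly in $f$, and $f=1$ attains it. ∎

*Proof of Theorem 2.* By Eq. (7), we may assume, at an arbitrarily small cost in probability, that $\mathcal G$ holds and that $\xi\le K$, $\xi_2\ge1/K$, and $x\ge\kappa/K$ for some fixed $K$. The statement about $k_N^{(1)}=S_1/\Delta$ follows from Lemma 2 and Eq. (12). The statements about $Z$ follow from Eq. (9) and

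$$s^2r_2^2\le Z\le C_K\sum_{j\ge2}r_j^2 .$$

Put $t=t_1+t_2+t_3$, so that $N^c\le t\le N^{-c}\kappa$. The bracket in Eq. (3) is at least $c_Kt$, so errors of size $o_P(t)$ can be discarded.

In Eq. (18), write $W=V+R$. By Eq. (19), $\|R\|\prec t$ with probability tending to one. Hence $|\Lambda_N^2-\Delta|\le\|W\|=o_P(\kappa)$. Eliminating all hubs but the first with Eq. (16) gives

$$\Lambda_N^2-\Delta=R_{11}+(1+o_P(1))\sum_{j=2}^h\frac{W_{1j}^2}{\Delta-d_j}.\tag{22}$$

To evaluate $R_{11}$, write

$$(XB^2X^T)_{11}=\sum_{w\notin H}y_{1w}+\sum_{w\notin H}y_{1w}(y_{1w}-1).$$

The first sum is $S_1+\tilde O(\Delta)=(1+o_P(1))\delta M$. By Eq. (14), the second has conditional mean at most $C\delta^2\sum_{w\notin H}d_w^2$, which is $o_P(\delta^2\Delta^2)$ by Eq. (9). With Lemma 2,

$$R_{11}=\frac{\delta M}\Delta+\frac{\delta^2M}{\sqrt\Delta}+o_P(t).$$

For the sum in Eq. (22), we claim that

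$$\sum_{j=2}^h\frac{\omega_{1j}^2}{\Delta-d_j}=\delta^2\Delta\,\big(Z+o_P(1)\big).$$

Fix $\theta>0$. The number of nodes with $\xi_j\ge\theta$ is bounded in probability, and Lemma 2 applies to each of them. For the other nodes of $H$, we have $\delta d_j\ge1$, so Eq. (14) gives $\mathbb E\,\omega_{1j}^2\le C\delta^2d_j^2$. After division by $\delta^2\Delta$, Eq. (9) bounds the mean contribution of the nodes with $\xi_j<\theta$ to either side by $C_K\theta^{1-s}$. Letting $\theta\to0$ proves the claim.

Lastly, $W_{1j}-\omega_{1j}=\Lambda_NA_{1j}+R_{1j}$, and

$$\sum_{j=2}^h\frac{(W_{1j}-\omega_{1j})^2}{\Delta-d_j}\prec1+\frac{\|R\|^2}\Delta .$$

The left side is thus $o_P(t)$. By the triangle inequality, replacing $\omega_{1j}$ with $W_{1j}$ changes the sum by $o_P(t)$. Equation (22) now gives Eq. (3). ∎

We now turn to the two processes considered in Ref. [3]. In synchronization, stability is governed by the ratio $\lambda_N/\lambda_2$. By Theorem 1, replacing its numerator with $k_N+1$ causes a root-mean-square relative error asymptotic to $\sigma_L$, and no other function of $k_N$ does asymptotically better. For epidemic spreading the corresponding error is much larger. At $\gamma=2.4$, for example, $\sigma_L\asymp N^{-15/14}$, whereas $\sigma_A\asymp N^{-6/35}$.

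Subtracting a function of $k_N$ from $\Lambda_N$ need not give an averageable quantity at all. For $K$ large, Eq. (21) shows that $\langle m_2;\xi\ge1/K\rangle\ge\sigma_A^2/2$. Hence, for every $f$ and large $N$,

$$\operatorname{Var}[\Lambda_N-f(k_N)]\ge\big\langle\Delta\,(m_2-m_1^2)\big\rangle\ge c\,\kappa\sigma_A^2\ge c'\kappa^{1-3s^2}.$$

This stays bounded away from zero when $\gamma\le2+1/\sqrt3$. On the other hand, Eqs. (3) and (4) show that $\Lambda_N-\sqrt{k_N}\to0$ in probability exactly when $\gamma>5/2$. For $5/2<\gamma<2+1/\sqrt3$, the distribution of this difference therefore collapses to a point while its variance diverges.

We can also assess the approximation $\langle1/\Lambda_N\rangle\simeq1/\langle\Lambda_N\rangle$ proposed in Ref. [3] for the epidemic threshold. We have

$$0\le\Lambda_N-\sqrt\Delta=(\hat\Lambda_N-1)\sqrt\Delta,\qquad0\le\Delta^{-1/2}-\Lambda_N^{-1}\le(\hat\Lambda_N-1)\Delta^{-1/2}.$$

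By Theorem 1, the Cauchy–Schwarz inequality, and the boundedness of $\langle\xi^{\pm1}\rangle$, both averages can be computed to leading order with $\sqrt\Delta$ in place of $\Lambda_N$. Equation (8) and the same moment bounds give $\langle\xi^{\pm1/2}\rangle\to\Gamma(1\mp\frac1{2\alpha})$. Therefore

$$\langle\Lambda_N\rangle\,\langle1/\Lambda_N\rangle\to\frac{\pi/(2\alpha)}{\sin[\pi/(2\alpha)]}.$$

The two sides of the approximation differ by a factor that persists for large $N$. It ranges from about $1.11$ as $\gamma\to3$ to $\pi/2$ as $\gamma\to2$.

In summary, for $2<\gamma<3$ and $k_0\ge3$, both reduced eigenvalues are ensemble averageable, as predicted in Ref. [3], and Eq. (2) gives the best accuracy that a normalization by the maximum degree can provide. For the adjacency matrix, the exponent of this accuracy vanishes as $\gamma\to2$. Typical and mean-square deviations have different origins. Typical deviations come from the tree-like, triangle, and four-cycle terms of Eq. (3). The variance comes from near ties between the two largest degrees, which make up a fraction of order $g_0/\kappa$ of the ensemble.

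These statements are asymptotic, and we have not estimated the sizes at which they become numerically accurate. The lower bounds concern functions of the maximum degree alone. We leave open the smallest error attainable when the entire degree sequence is known.

---

[1] M. Barahona and L. M. Pecora, Phys. Rev. Lett. **89**, 054101 (2002).

[2] Y. Wang, D. Chakrabarti, C. Wang, and C. Faloutsos, in *Proceedings of the 22nd International Symposium on Reliable Distributed Systems* (IEEE, 2003), p. 25.

[3] D.-H. Kim and A. E. Motter, *Ensemble averageability in network spectra*, Phys. Rev. Lett. **98**, 248701 (2007); arXiv:0705.1175.

[4] I. J. Farkas, I. Derényi, A.-L. Barabási, and T. Vicsek, Phys. Rev. E **64**, 026704 (2001); K.-I. Goh, B. Kahng, and D. Kim, Phys. Rev. E **64**, 051903 (2001).

[5] F. Chung, L. Lu, and V. Vu, *Eigenvalues of random power law graphs*, Ann. Comb. **7**, 21 (2003).

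[6] C. Castellano and R. Pastor-Satorras, Phys. Rev. X **7**, 041024 (2017); arXiv:1703.10438.

[7] T. Buc-d'Alché and A. Knowles, *Semilocalization for inhomogeneous random graphs*, arXiv:2604.11682.

[8] J. Alt, R. Ducatez, and A. Knowles, *Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs*, Ann. Probab. **51**, 277 (2023).

[9] E. Hiesmayr and T. McKenzie, *The spectral edge of constant degree Erdős–Rényi graphs*, arXiv:2309.11007.

[10] N. Carlson, D.-H. Kim, and A. E. Motter, *Sample-to-sample fluctuations in real-network ensembles*, Chaos **21**, 025105 (2011).

[11] P. Gao, R. van der Hofstad, A. Southwell, and C. Stegehuis, *Counting triangles in power-law uniform random graphs*, arXiv:1812.04289.

[12] P. Gao and Y. Ohapkin, *Subgraph probability of random graphs with specified degrees and applications to chromatic number and connectivity*, arXiv:2007.02216. Theorem numbers refer to the arXiv version.
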